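# ONE UNOBSERVED TRIPLE CAN MAKE JOINT-SCORE RECOVERY NP-HARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In density-ratio ANOVA models with a known finite basis, a moment estimator recovers the joint score once every interaction is observed. We determine how far this coverage law extends to log-density ANOVA models of bounded order, with all pairs allowed, a fixed smooth dictionary, and polynomially bounded coefficients. Covering each interaction still gives polynomial sample complexity. Polynomial running time is governed by a stricter condition: covering each union of two overlapping interactions. Under that condition, a linear program recovers the score. Conversely, for one explicit dictionary, a single uncovered union makes worst-case recovery to constant accuracy impossible in polynomial time unless NP = RP. This holds for every efficiently sampleable mask law that omits at least $d^\alpha$ of the $d$ coordinates, for any fixed $\alpha>0$. Pairwise models can therefore be hard when records are almost complete, every pair is observed a third of the time or more, and one triple is never seen together. The lower bound allows any efficiently evaluable score field as output. It persists when the learner is given two candidate models that a bounded number of records would distinguish.

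## 1 INTRODUCTION

A mask design decides which coordinates are ever seen together. Anonymous (2027) ask when such observations control the joint score and answer in terms of coverage. For density-ratio ANOVA models, the relevant quantity is the probability that a mask contains each interaction's support. Their Theorem 4 attains the resulting minimax rate by averaging features and projecting onto a convex set. One condition thus gives identification, few samples, and fast computation.

Score matching is mainly used for unnormalized models, where interactions add in the *log* density. The marginals on the interaction supports still identify these models (Jeon, 2012). It is natural to expect the whole coverage law to carry over. We show that its statistical part does, up to polynomial factors, and that its computational part fails unless NP = RP.

The test case comes from the experiments of Anonymous (2027). Their *triple-hole* design matches the singleton and pair counts of uniform acquisition but never reveals one chosen triple. They use it to conceal a third-order interaction. A pairwise model has no such interaction, so the hole should be harmless there. We construct pairwise models for which this one hole makes recovery NP-hard under randomized reductions, even when each record shows about $d-d^\alpha$ coordinates. Filling the hole reduces the problem to linear programming.

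The same argument treats every bounded-order hierarchical interaction family that contains the pairs. It identifies the sets that an efficient learner needs to see: the unions of two overlapping interactions. The upper bounds use standard tools and show that this condition is sharp. Our contribution is the lower bound. It is a worst-case statement for a fixed dictionary, and its instances are multimodal with polynomially large coefficients.

## 2 RELATED WORK

**Scores from incomplete records.** Givens et al. (2025) apply the objective of Hyvärinen (2005) to observed marginals and approximate the required integrals numerically. Anonymous (2027) assume exact marginals and quantify what they determine. With complete records, score matching in an exponential family is a quadratic problem (Lin et al., 2016), and it can be tractable when likelihood optimization is not (Pabbaraju et al., 2023). Our linear program combines this quadratic structure with plug-in moments (Loh & Wainwright, 2012) and a Dantzig-type residual (Candès & Tao, 2007).

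**Hardness under restricted observation.** Montanari (2015) and Bresler et al. (2014) prove that parameter estimation is hard when only sufficient statistics are retained. Jayakumar et al. (2026) learn Ising models from higher-order statistics and ask for corresponding lower bounds. Closest to our two-candidate statement, Bogdanov et al. (2008) show that distinguishing two given Markov random fields is hard when some nodes are hidden. Moitra et al. (2021) obtain cryptographic hardness in that setting. These lower bounds discard all higher-order statistics or hide some variables permanently. In our triple-hole designs, every set of bounded size that does not contain the triple is observed with constant probability.

**Hiding information from marginals.** Our construction adapts several known ideas. Computing on additive shares follows Ishai et al. (2003), and the parity check follows Chaum (1988). The passage from noisy observations to random probes is due to Duc et al. (2014). Lemma 1 is the dual form of the theorem of Minsky & Papert (1969) on intersections of two majorities; Bogdanov et al. (2016) develop this duality for secret sharing. Broadbent & Grilo (2022) use locally simulatable encodings for a quantum marginal problem. Our blocks with nearly fixed sums are a discrete version of the Gaussian hard pair of Anonymous (2027, equation (10)).

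## 3 SETUP

Let $\mu$ be the standard logistic product density on $\mathbb R^d$. A *dictionary* $\Phi$ is a finite set of $C^2$ functions $\mathbb R\to[-1,1]$ with bounded first and second derivatives. The functions and these derivatives must be computable in polynomial time.

Fix $r\ge2$. A family $\mathcal B=\mathcal B_d$ of nonempty subsets of $[d]$ is *admissible* if its members have size at most $r$, it contains all pairs, it is closed under taking nonempty subsets, and it can be listed in polynomial time. Let $\psi=(\psi_j)$ list all products $\prod_{i\in B}\phi_i(x_i)$ with $B\in\mathcal B$ and $\phi_i\in\Phi$. The model is

$$p_\theta\propto\mu\exp(\theta^\top\psi),\qquad \theta\in\Theta_\Lambda=\{\|\theta\|_1\le\Lambda\}. \tag{1}$$

Each of $n$ independent records is $(A,X_A)$, where $X\sim P_\theta$ and the mask $A\subseteq[d]$ is independent of $X$. Write $w_C=\mathbb P(C\subseteq A)$ and

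$$w_{\mathcal B}=\min_{B\in\mathcal B}w_B,\qquad w_\cup=\min\{w_{B\cup B'}:B,B'\in\mathcal B,\ B\cap B'\ne\emptyset\}. \tag{2}$$

The first quantity is the coverage factor of Anonymous (2027). For pairwise models, $w_{\mathcal B}$ is the minimum pair coverage and $w_\cup$ is the minimum triple coverage.

The loss of a vector field $\widehat s$ is $\mathbb E_\theta\|\widehat s(X)-\nabla\log p_\theta(X)\|^2$. When $\widehat s=\nabla\log p_\eta$, this is the Fisher divergence $D_{\mathrm F}(P_\theta,P_\eta)$.

An *efficient estimator* is a randomized algorithm that runs in time polynomial in $d$ and outputs a field that can be evaluated in polynomial time. Real numbers are read to polynomially many bits. The field need not be a gradient. The estimator *succeeds* at $\theta$ if its loss is at most $10^{-6}$ with probability at least $3/4$. Rescaling the coordinates would replace $10^{-6}$ by any other constant.

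## 4 STATISTICAL AND COMPUTATIONAL COVERAGE

We first record what each coverage factor guarantees.

**Theorem 1** (Two upper bounds). *Let $\mathcal B$ be admissible, $\Lambda\ge1$, $0<\varepsilon\le1$, and $\theta\in\Theta_\Lambda$. For a constant $C=C(r,\Phi)$, loss at most $\varepsilon$ is attained with probability at least $3/4$*

*(a) by moment matching, with no bound on computation, if $n\ge C\Lambda^{10}\log d/(\varepsilon^4w_{\mathcal B})$;*

*(b) by a linear program of polynomial size, if $n\ge C\Lambda^4\log d/(\varepsilon^2w_\cup)$.*

The main result shows that no efficient method can replace $w_\cup$ by $w_{\mathcal B}$ in part (b).

**Theorem 2** (One poorly covered union suffices for hardness). *There is a dictionary $\Phi_*$ with the following property. Fix $r\ge2$, $0<\alpha\le1/2$, admissible families $\mathcal B_d$, and mask laws that can be sampled in polynomial time. Suppose an efficient estimator uses $n=n(d)$ records, where*

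$$n\,\{w_\cup+\mathbb P(|A|>d-d^\alpha)\}\longrightarrow0, \tag{3}$$

*and succeeds at every $\theta\in\Theta_{d^5}$ for all large $d$. Then $\mathrm{NP}=\mathrm{RP}$.*

*The conclusion persists if the estimator is also given two candidate parameters, one of which is true. The candidates may be required to differ on at most two supports and to be distinguishable, without computational limits, from $O(1/w_{\mathcal B})$ records.*

Consider $\Phi_*$ and sampleable designs that always omit at least $d^\alpha$ coordinates. Efficient recovery is possible when $w_\cup\ge d^{-O(1)}$. It is impossible when $w_\cup=d^{-\omega(1)}$, unless NP = RP. Since $w_\cup$ is a minimum, one set decides the outcome, however often the other sets are observed.

**Corollary 3** (The triple hole). *Assume $\mathrm{NP}\ne\mathrm{RP}$. Take the pairwise model with dictionary $\Phi_*$ and $\Lambda=d^5$. Put $T=\{1,2,3\}$ and fix $0<\alpha\le1/2$. No efficient estimator succeeds at all parameters for all large $d$ under any of these designs:*

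*(a) Reveal coordinates by independent fair coins, conditioned on $|A\cap T|$ being even.*

*(b) Omit one uniformly chosen coordinate of $T$ and $\lceil d^\alpha\rceil$ uniformly chosen coordinates outside $T$.*

*(c) Let the estimator choose each mask after seeing the earlier records, subject to $|A|\le d^{1-\alpha}$ and $T\not\subseteq A$.*

In design (a), $w_C=2^{-|C|}$ for every $C\not\supseteq T$. These are exactly the coverages of unconditioned fair coins, under which Theorem 1(b) is efficient. In design (b), the observed fraction tends to one and $w_{\mathcal B}=1/3$ for large $d$. In both designs, a bounded number of records separates the two candidates statistically, while no polynomial number suffices for an efficient learner. Part (c) covers acquisition guided by a pilot sample.

## 5 THE HARD INSTANCES

**A local ambiguity.** Consider two states $a=(\sigma,u)$ and $a'=(\sigma',u')$ in $\{\pm1\}\times\{0,1\}$. For $\beta\in\{0,1\}$, define additive fields

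$$F_\beta=f_\beta(a)+f_\beta(a'),\qquad f_0(\sigma,u)=\sigma u,\qquad f_1(\sigma,u)=\sigma/2. \tag{4}$$

Table 1 gives weights $W_0\le W_1$. Let $\rho_\beta$ be the law of $(a,a')$ proportional to $W_\beta2^{|F_\beta|}$.

Table 1: Weights and fields. Each row applies to both signs of $\sigma$. Unlisted states have weight zero.

| $\sigma\sigma'$ | $(u,u')$ | $W_0$ | $F_0$ | $\rho_0$(row) | $W_1$ | $F_1$ | $\rho_1$(row) |
|---|---|---|---|---|---|---|---|
| $+$ | $(0,0)$ | 2 | $0$ | 1/3 | 2 | $\sigma$ | 1/6 |
| $+$ | $(1,0)$ | 1 | $\sigma$ | 1/3 | 2 | $\sigma$ | 1/6 |
| $+$ | $(0,1)$ | 1 | $\sigma$ | 1/3 | 2 | $\sigma$ | 1/6 |
| $+$ | $(1,1)$ | 0 | $2\sigma$ | 0 | 2 | $\sigma$ | 1/6 |
| $-$ | $(0,0)$ | 0 | $0$ | 0 | 8 | $0$ | 1/3 |

Under either $\rho_\beta$, the sign $\sigma$ is fair. Given $\sigma$, the pair $(u,F_\beta)$ is uniform on $\{(1,\sigma),(0,\sigma),(0,0)\}$. The table is symmetric in $a$ and $a'$, so

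$$\text{the laws of }(a,F_\beta)\text{ and of }(a',F_\beta)\text{ under }\rho_\beta\text{ do not depend on }\beta. \tag{5}$$

The two fields nevertheless disagree on the first row, which both laws charge. We store $a$ on one support and $a'$ on an overlapping support, and let $F_\beta$ drive the score of their common coordinate. A mask that misses part of the union reveals at most one state.

**A background that selects the law.** Two fixed models cannot realize (5), because their marginals identify them. We therefore add a pairwise background, built from a Boolean formula, that generates the weights by counting solutions. It generates $W_0$ if the formula is unsatisfiable and $W_1$ if the formula has one satisfying assignment.

The main difficulty is that the learner sees almost all of this background. It must reveal neither the assignment nor the state of the missing coordinate, although it controls that coordinate through pair terms. Three encodings achieve this and give the following statement.

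**Proposition 4** (Simulating the records). *Fix $r\ge2$, $0<\alpha\le1/2$, and $c\ge1$. There is an integer polynomial $N=N(h)\ge h$ such that the following holds for large $h$. Put $d=N^{\lceil16/\alpha\rceil}$, and let $K$ be the largest odd integer at most $d/(2N)$. Suppose we are given*

- *a formula $\varphi$ of size $h$ with $b\in\{0,1\}$ satisfying assignments;*
- *sets $B,B'\subseteq[d]$ of size at most $r$ with $B\cap B'=\{o\}$, and $T=B\cup B'$;*
- *disjoint blocks $C_1,\dots,C_N\subseteq[d]\setminus T$ of size $K$.*

*Without knowing $b$, one can construct in polynomial time parameters $\theta^0,\theta^1\in\Theta_{d^5}$ for $\Phi_*$, supported on singletons, pairs, $B$ and $B'$, and polynomial-time samplers for laws $Q,Q^*$ on $\mathbb R^d$, such that:*

*(i) If $T\not\subseteq A$ and $A$ omits at least $d^{\alpha/4}$ coordinates of every block, then $\mathrm{TV}\{(P_{\theta^b})_A,Q_A\}\le2d^{-c}$.*

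*(ii) $Q^*\le400P_{\theta^b}$ as measures. Almost surely under $Q^*$,*
$$\partial_o\log(p_{\theta^0}/\mu)=0,\qquad|\partial_o\log(p_{\theta^1}/\mu)|\ge0.49.$$

*(iii) Up to a constant, $\log(p_{\theta^1}/p_{\theta^0})=\Delta(x_B)+\Delta'(x_{B'})$ with $|\Delta|,|\Delta'|\le3$. The means of $\Delta+\Delta'$ under the two candidates differ by at least a universal positive constant.*

The reduction trains the estimator on masked draws from $Q$. It then reads $b$ from the fitted score at one draw from $Q^*$.

## 6 CONCLUSION

For the log-density models (1), covering the interactions suffices statistically. In the worst case, and unless NP = RP, efficient recovery also requires covering their overlapping unions, provided the masks are sampleable and omit $d^{\Omega(1)}$ coordinates. Designs with identical pair counts can therefore differ in tractability even for a pairwise model. The argument does not cover records that omit only $d^{o(1)}$ coordinates, polynomial dictionaries of fixed degree, or log-concave models.

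## REFERENCES

Anonymous. Marginal scores under structured missingness: Coverage and joint recovery. Under review at ICLR, 2027.

A. Bogdanov, E. Mossel, and S. Vadhan. The complexity of distinguishing Markov random fields. In *APPROX-RANDOM*, 2008.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

G. Bresler, D. Gamarnik, and D. Shah. Hardness of parameter estimation in graphical models. In *NeurIPS*, 2014.

A. Broadbent and A. B. Grilo. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. *SIAM Journal on Computing*, 51, 2022.

E. Candès and T. Tao. The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. *Annals of Statistics*, 35, 2007.

D. Chaum. The dining cryptographers problem. *Journal of Cryptology*, 1, 1988.

A. Duc, S. Dziembowski, and S. Faust. Unifying leakage models: From probing attacks to noisy leakage. In *EUROCRYPT*, 2014.

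J. Givens, S. Liu, and H. W. J. Reeve. Score matching with missing data. In *ICML*, 2025.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, 6, 2005.

Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. In *CRYPTO*, 2003.

A. Jayakumar, S. Shukla, M. Vuffray, A. Y. Lokhov, and S. Misra. Computationally sufficient statistics for Ising models. arXiv:2602.12449, 2026.

Y. Jeon. A characterization of the log-density smoothing spline ANOVA model. *Communications in Statistics—Theory and Methods*, 41, 2012.

K.-I. Ko. Some observations on the probabilistic algorithms and NP-hard problems. *Information Processing Letters*, 14, 1982.

L. Lin, M. Drton, and A. Shojaie. Estimation of high-dimensional graphical models using regularized score matching. *Electronic Journal of Statistics*, 10, 2016.

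P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Annals of Statistics*, 40, 2012.

M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

A. Moitra, E. Mossel, and C. Sandon. Learning to sample from censored Markov random fields. In *COLT*, 2021.

A. Montanari. Computational implications of reducing data to sufficient statistics. *Electronic Journal of Statistics*, 9, 2015.

C. Pabbaraju, D. Rohatgi, A. Sevekari, H. Lee, A. Moitra, and A. Risteski. Provable benefits of score matching. In *NeurIPS*, 2023.

L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

## GUIDE TO THE APPENDIX

Appendix A proves Theorem 1. Appendix B gives the three encodings, and Appendix C combines them to prove Proposition 4. Appendix D proves Theorem 2 and Corollary 3.

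## A UPPER BOUNDS

Define

$$G_\theta=\big(\mathbb E_\theta\langle\nabla\psi_j,\nabla\psi_l\rangle\big)_{jl},\qquad \gamma_\theta=\big(\mathbb E_\theta[\operatorname{tr}\nabla^2\psi_j+\langle\nabla\log\mu,\nabla\psi_j\rangle]\big)_j.$$

The logistic score is bounded, so all integrands are bounded by some $L=L(r,\Phi)$. Integration by parts gives $G_\theta\theta+\gamma_\theta=0$. Hence, for $\theta,\eta\in\Theta_\Lambda$,

$$D_{\mathrm F}(P_\theta,P_\eta)=(\eta-\theta)^\top G_\theta(\eta-\theta)\le2\Lambda\|G_\theta\eta+\gamma_\theta\|_\infty. \tag{6}$$

Consider $d^{O(1)}$ bounded statistics, each observed with probability at least $w$. Average each over the records that contain its support. Chernoff's bound for the counts and Hoeffding's bound for the averages show that all are within $\delta\le1$ of their means, with probability at least $3/4$, once $n\ge C\log d/(\delta^2w)$.

**Part (b).** An integrand of $G_\theta$ vanishes unless the two supports overlap. Otherwise it depends only on their union. We thus obtain $\widehat G,\widehat\gamma$ with entrywise error $\delta$ by taking $w=w_\cup$. Let $\widehat\theta$ minimize $\|\widehat G\eta+\widehat\gamma\|_\infty$ over $\eta\in\Theta_\Lambda$, which is a linear program. Comparison with $\eta=\theta$ gives $\|G_\theta\widehat\theta+\gamma_\theta\|_\infty\le2(\Lambda+1)\delta$. By (6), the loss is at most $8\Lambda^2\delta$. Take $\delta=\varepsilon/(8\Lambda^2)$.

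**Part (a).** Estimate $\mathbb E_\theta\psi$ by $\widehat m$, taking $w=w_{\mathcal B}$. Let $\widehat\theta$ minimize $\|\mathbb E_\eta\psi-\widehat m\|_\infty$ over $\Theta_\Lambda$. Pinsker's inequality in both directions gives

$$4\,\mathrm{TV}(P_\theta,P_{\widehat\theta})^2\le(\theta-\widehat\theta)^\top(\mathbb E_\theta\psi-\mathbb E_{\widehat\theta}\psi)\le4\Lambda\delta.$$

Since $G_{\widehat\theta}\widehat\theta+\gamma_{\widehat\theta}=0$, it follows that $\|G_\theta\widehat\theta+\gamma_\theta\|_\infty\le2L(\Lambda+1)\sqrt{\Lambda\delta}$. By (6), the loss is at most $8L\Lambda^{5/2}\sqrt\delta$. Take $\delta$ of order $\varepsilon^2/\Lambda^5$. □

## B THREE ENCODINGS

### B.1 A secret that two majorities can read

**Lemma 1.** *For every $k$ there are an odd $\ell$ and rational laws $\nu_0,\nu_1$ on $\{\pm1\}^\ell\times\{\pm1\}^\ell$ whose marginals agree on every set of at most $k$ positions. The event that both halves have positive sum has probability one under $\nu_1$ and zero under $\nu_0$.*

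*Proof.* For odd $\ell\ge k$, map each point of $\{-\ell,-\ell+2,\dots,\ell\}^2$ to its vector of monomials of degree at most $k$. Consider the convex hull of the image of the positive quadrant and that of its complement.

Suppose these hulls are disjoint for every such $\ell$. Then some polynomial of degree at most $k$ is positive at the grid points of the quadrant and negative at the others. Rescale the grid by $1/\ell$, normalize the coefficient vector, and pass to a convergent subsequence. The limit is a nonzero polynomial $f$ that is nonnegative on $(0,1)^2$ and nonpositive on the other three open quadrants of $(-1,1)^2$.

Write $f(x,y)=y^j\widetilde f(x,y)$ with $\widetilde f(\cdot,0)\not\equiv0$. Choose $-1<x_-<0<x_+<1$ with $\widetilde f(x_\pm,0)\ne0$. The function $f(x_+,\cdot)$ changes sign at zero, so $j$ is odd. The function $f(x_-,\cdot)$ does not, so $j$ is even. This is a contradiction.

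The hulls therefore meet for some $\ell$. This gives laws on the quadrant and on its complement with equal moments through degree $k$. They can be chosen rational because they solve a rational linear feasibility problem. Given a grid point, draw the two halves uniformly with those sums. The conditional probability of a pattern on at most $k$ positions is a constant times a product of falling factorials. It is a polynomial of degree at most $k$ in the two sums, so the marginals agree. □

### B.2 Constraints whose local views hide the solution

**Lemma 2.** *Fix $q\ge1$. From a system of quadratic equations over $\mathbb F_2$ in variables $(e,y)$, one can construct in polynomial time an integer linear system in Boolean variables $v=(e,v')$ and a polynomial-time randomized map $\mathrm{Enc}$. The coefficients are polynomially bounded, and:*

*(i) For each solution $(e,y)$, $\mathrm{Enc}(e,y)$ is uniform on a set of solutions $v$ with the same $e$. These sets have equal size and partition the Boolean solutions of the linear system.*

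*(ii) For each set $J$ of at most $q$ positions of $v$, there is a set $J'$ of at most $2q$ positions of $e$ such that the law of $\mathrm{Enc}(e,y)_J$ depends on the solution $(e,y)$ only through $e_{J'}$.*

*Proof.* Replace each entry of $y$ by a sum of $2q+1$ new bits, called shares. After expansion, each equation reads $\sum_{k=1}^M\xi_k\xi_k'=0$ modulo two, where each factor is a share, an entry of $e$, or a constant. Add zero terms so that $M>q$. For each equation separately, introduce bits $m_k,c_k$, edge bits $\epsilon_{kl}=\epsilon_{lk}$ on the complete graph with vertex set $[M]$, and integers $n_k$ written with $\lceil\log_2M\rceil$ bits. Impose

$$\xi_k+\xi_k'=2m_k+c_k,\qquad m_k+\sum_{l\ne k}\epsilon_{kl}=2n_k\qquad(k\in[M]). \tag{7}$$

The first equation forces $m_k=\xi_k\xi_k'$ and determines $c_k$. The second prescribes the parity of the edges at $k$ and determines $n_k$.

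On a connected graph, prescribed vertex parities are attainable exactly when their sum is even. The edge solutions then form a coset of the cycle space. Thus (7) is solvable exactly when the quadratic equation holds, and always in the same number of ways. Let $\mathrm{Enc}$ choose uniform shares of $y$ and then independent uniform edge solutions. This proves (i).

For (ii), each position in $J$ is a share, an entry of $e$, or a bit attached to a vertex; attach an edge bit to either endpoint. Mark the vertices that arise. In each graph, the unmarked vertices form a nonempty clique. Take any assignment to the edges that meet marked vertices, and suppose it satisfies the marked parities. The remaining parity demands on the clique have even sum, so the assignment has a fixed number of extensions. These edges are therefore uniform subject to the marked parities.

Consequently, given $e$ and all shares, the law of $v_J$ depends on a fixed set of at most $2q$ of those bits. Any $2q$ shares are independent fair bits, whatever $(e,y)$ is. Averaging over them proves (ii). □

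### B.3 A bit stored in a nearly balanced block

**Lemma 3.** *Let $K\ge m^3$ be odd, with $m\ge1$. For $v\in\{0,1\}$, draw a vector uniformly from those in $\{\pm1\}^K$ with sum $2v-1$. After a fixed set of at least $m$ entries is deleted, the two laws are within $2/\sqrt m$ in total variation.*

*Proof.* By data processing, assume exactly $m$ entries are deleted. Let $Y_v$ count the deleted plus signs. The remaining vector is uniform given its number of plus signs, which is $(K-1)/2+v-Y_v$. The distance is therefore $\mathrm{TV}(Y_0,Y_1-1)$.

Sampling with replacement changes the law of $Y_v$ by at most $\binom m2/K$. Changing the success probability to $1/2$ costs at most $m/(2K)$ more. So each $Y_v$ is within $m^2/(2K)$ of $\mathrm{Bin}(m,1/2)$. By unimodality, the distance between this binomial law and its unit shift equals its largest atom, which is at most $m^{-1/2}$. The total is at most $m^{-1/2}+m^2/K\le2/\sqrt m$. □

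## C CONSTRUCTION: PROOF OF PROPOSITION 4

Put $q=\lceil16c/\alpha\rceil$. Take $\ell,\nu_0,\nu_1$ from Lemma 1 with $k=2q$, and let $D$ be a common denominator of the two laws. These objects do not depend on $h$.

### C.1 The dictionary

For $x\in\mathbb R$, put $U=(1+e^{-x})^{-1}$ and write $256U=j+(t+1)/2$, with $j\in\{0,\dots,255\}$ and $t\in[-1,1)$. Identify $j$ with a *label* $g\in\{\pm1\}^8$, and call $t$ the *position*. Under the logistic law, label and position are independent and uniform. When $|t|\le1/2$, we have $2^{-10}\le U\le1-2^{-10}$, so

$$dt/dx=512\,U(1-U)\ge0.49. \tag{8}$$

Fix even $C^2$ functions $\chi,\zeta:[-1,1]\to[0,1]$ that are piecewise polynomial with rational coefficients and breakpoints. The cutoff $\chi$ equals one for $|t|\le3/4$ and vanishes near $\pm1$. The barrier $\zeta$ vanishes for $|t|\le1/2$ and equals one for $|t|\ge3/4$. The dictionary $\Phi_*$ consists of the 513 functions

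$$\zeta(t),\qquad \mathbf 1_{g=g'}\,\chi(t),\qquad \mathbf 1_{g=g'}\,t\chi(t)\qquad(g'\in\{\pm1\}^8).$$

Each is constant near the cell boundaries and for large $|x|$. Each is therefore $C^2$ in $x$ with bounded derivatives.

Let $\omega$ be the density on $[-3/4,3/4]$ proportional to $e^{-d^2\zeta}$. It is even, and on $[-1/2,1/2]$ it is constant and at least $2/3$. Define $\lambda>0$ by $\int\omega(t)\cosh(\lambda t)\,dt=2$. Since $\cosh(3/4)<2<\frac29\sinh3$, we have $1<\lambda<6$. By symmetry,

$$\int\omega(t)e^{\lambda Ft}\,dt=2^{|F|}\qquad(F\in\{-1,0,1\}). \tag{9}$$

### C.2 The discrete system

**States.** Give each $i\in T$ a secret $z_i\in\mathbb F_2^4$, and identify $\{\pm1\}\times\{0,1\}$ with $\mathbb F_2^2$. Let $a$ be the first two bits of $\sum_{i\in B}z_i$, and let $a'$ be the last two bits of $\sum_{i\in B'}z_i$. The map $z\mapsto(a,a')$ is linear and onto.

Represent each bit $z_{ik}$, $1\le k\le4$, by a string $e_{ik}\in\{\pm1\}^{2\ell}$. Write $S_{i,2k-1},S_{i,2k}$ for the sums of its halves, and set

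$$z_{ik}=\mathbf 1\{S_{i,2k-1}>0,\ S_{i,2k}>0\}. \tag{10}$$

The collection $e$ of these strings has bounded length. Put $\Sigma(e)=\sum_{i\in T}\sum_{k=1}^8|S_{ik}|$ and define the integers

$$M_\beta(e)=W_\beta(a,a')\;2^{h\{8\ell|T|-\Sigma(e)\}}\prod_{i\in T}\prod_{k=1}^4D\nu_{z_{ik}}(e_{ik}). \tag{11}$$

They satisfy $0\le M_0\le M_1\le2^{O(h)}$. The power of two will cancel a bias created by the pair terms that couple $T$ to the background.

**Counting solutions.** Build a circuit whose inputs are $e$, a nonnegative counter $j$ of $O(h)$ bits, and an assignment $\tau$ for $\varphi$. It accepts when

$$[\,j<M_0(e)\text{ and }\tau=0\,]\quad\text{or}\quad[\,M_0(e)\le j<M_1(e)\text{ and }\varphi(\tau)=1\,].$$

For each $e$, it accepts exactly $M_b(e)$ pairs $(j,\tau)$. Let $y$ consist of $j$, $\tau$, and the gate values. The gate relations and the acceptance condition are quadratic equations over $\mathbb F_2$, with $M_b(e)$ solutions $y$ for each $e$.

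Apply Lemma 2, reading the signs $-1,+1$ of $e$ as the bits $0,1$. Choose the polynomial $N(h)\ge h$ to bound the number of variables, the number of equations, and the absolute coefficient sum of each equation, including its constant term. One polynomial serves for all $B,B'$, since $|T|\le2r-1$. Our choice of $d$ gives $h\le N\le d^{\alpha/16}\le d^{1/32}$.

**Blocks.** Call the first label entry $g_{i1}$ the *spin* of coordinate $i$. Assign a block to each variable $v_j$, and define $v_j$ by requiring the spins of that block to sum to $2v_j-1$. Since $K$ is odd, $v_j$ is an integer. Unassigned blocks play no role. Set

$$H=\sum_jv_j(v_j-1)+\sum_{\text{equations}}(\text{residual})^2.$$

This is a nonnegative integer, and it vanishes exactly when $v$ is a Boolean solution. Write $H$ as a multilinear polynomial of degree two in the spins. It is then nonnegative on the solid cube, where its values are averages of its values at vertices.

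### C.3 The two candidates

Put $\bar g_{ik}=g_{ik}\chi(t_i)$. Let $\bar H$ be $H$ evaluated at the smoothed spins $\bar g_{i1}$. Let $\bar S_{ik}$ be the sum of the smoothed spins over the $\ell$ blocks that store the corresponding half string. Define $p_{\theta^\beta}\propto\mu e^{E_\beta}$, where

$$\begin{aligned}E_\beta={}&-d^2\Big\{\bar H+\sum_{i=1}^d\zeta(t_i)\Big\}+h\log2\sum_{i\in T}\sum_{k=1}^8\bar g_{ik}\bar S_{ik}\\&+\lambda t_o\Big\{f_\beta(a)\prod_{i\in B}\chi(t_i)+f_\beta(a')\prod_{i\in B'}\chi(t_i)\Big\}.\end{aligned} \tag{12}$$

In (12), the states $a,a'$ are computed from the labels on $T$, with $g_{ik}$ replacing $S_{ik}$ in (10).

Up to a constant, the first line is a combination of singleton and pair features. Its coefficients have absolute sum $O(N^3d^4)$. The second line uses features on $B$ and $B'$ with bounded coefficient sum, and its absolute value is at most 12. Hence $\theta^0,\theta^1\in\Theta_{d^5}$ for large $h$.

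Let $\mathcal G$ be the event that all $|t_i|\le3/4$, that $H=0$, and that $g_{ik}=\operatorname{sign}S_{ik}$ for all $i\in T$ and $k\le8$. We claim that, for large $h$,

$$P_{\theta^b}(\mathcal G^c)\le d^{-c}. \tag{13}$$

Fix one label configuration allowed by $\mathcal G$, and restrict all positions to $[-1/2,1/2]$. This set has $\mu$-mass $2^{-9d}$, and $E_b\ge-12$ on it. If either of the first two conditions of $\mathcal G$ fails, then $E_b\le-d^2+hd+12$. Such failures therefore have probability at most $e^{-d}$.

Now assume the first two conditions, and fix all labels outside $T$. There are at most $256^{|T|}$ labelings of $T$. Since $|S_{ik}|\ge1$, a wrong sign reduces the exponential of the coupling term by a factor of at least $4^h$. The second line of (12) changes ratios by at most $e^{24}$. The third condition thus fails with probability $O(4^{-h})$. Because $d$ is polynomial in $h$, (13) follows.

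### C.4 An explicit sampling description

For $\beta\in\{0,b\}$, define a law $R_\beta$ in four steps.

1. Draw $(a,a')\sim\rho_\beta$. Draw $z$ uniformly given $(a,a')$. Draw the strings $e_{ik}\sim\nu_{z_{ik}}$ independently.
2. Draw $y$ uniformly among the solutions for $e$ whose counter is below $M_\beta(e)$. Put $v=\mathrm{Enc}(e,y)$.
3. Draw the spins of the assigned blocks independently and uniformly given $v$. Set $g_{ik}=\operatorname{sign}S_{ik}$ on $T$. Make all other label entries independent fair signs.
4. Draw independent positions with density $\omega$, except that $t_o$ has density $2^{-|F_\beta|}\omega(t)e^{\lambda F_\beta t}$.

We claim that

$$P_{\theta^b}(\,\cdot\mid\mathcal G)=R_b. \tag{14}$$

On $\mathcal G$, we have $e^{E_b}=2^{h\Sigma(e)}e^{\lambda F_bt_o}\prod_ie^{-d^2\zeta(t_i)}$. Solutions exist only where $W_b>0$, so $F_b\in\{-1,0,1\}$ there. This gives steps 3 and 4 conditionally on $v$.

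Every Boolean $v$ has the same number of spin representations. By (9), a solution $v$ therefore has probability proportional to $2^{h\Sigma(e)+|F_b|}$. This depends only on $e$, so Lemma 2(i) gives step 2. Summing over solutions and using (11), the probability of $e$ is proportional to

$$M_b(e)\,2^{h\Sigma(e)+|F_b|}\ \propto\ W_b(a,a')\,2^{|F_b|}\prod_{i,k}\nu_{z_{ik}}(e_{ik}).$$

This is step 1, which proves (14).

Define $Q=R_0$. Let $Q^*$ be $Q$ conditioned on the first row of Table 1 and on $|t_o|\le1/2$. For $\beta=0$, step 2 only draws $j<M_0(e)$, sets $\tau=0$, and evaluates the circuit. It needs no satisfying assignment and no knowledge of $b$.

**Precision.** Truncating exponential series evaluates the integrals defining $\lambda$ to polynomially many bits in polynomial time. The defining function is convex with slope at least $1/6$ at $\lambda$, so bisection computes $\lambda$ to the same precision. Positions are drawn by rejection from the uniform law, with acceptance probability bounded below. Their densities are bounded and have polynomial Lipschitz constants on their supports. The rounded samples read by an estimator can thus be produced with exponentially small total variation error, which we suppress.

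### C.5 The observed marginals agree: part (i)

By (13) and (14), it suffices to show $\mathrm{TV}\{(R_b)_A,(R_0)_A\}\le d^{-c}$. Only $b=1$ needs an argument. Fix $i\in T\setminus A$.

**The other secrets.** Suppose $i=o$. The entries of $z_o$ absorb both linear constraints, so $z_{T\setminus\{o\}}$ is uniform under both laws.

Suppose instead that $i\in B'\setminus\{o\}$. Then $z_i$ absorbs the constraint defining $a'$. Given $(a,a')$, the vector $z_{T\setminus\{i\}}$ is uniform subject to the constraint defining $a$. By (5), the law of $(z_{T\setminus\{i\}},F_\beta)$ under $R_\beta$ does not depend on $\beta$. The case $i\in B\setminus\{o\}$ is symmetric.

**A few background variables.** Fix a set $J$ of at most $q$ positions of $v$, and take $J'$ from Lemma 2. Given $z$, the strings are independent. By Lemma 1, the entries of coordinate $i$'s strings that lie in $J'$ have a law that does not depend on $z$.

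The other strings and $X_{T\setminus\{i\}}$ are generated from $z_{T\setminus\{i\}}$, together with $F_\beta$ when $i\ne o$, by a rule that does not depend on $\beta$. Hence $(X_{T\setminus\{i\}},e_{J'})$ has the same law under $R_0$ and $R_1$.

Given $(e,y)$, the encoding is independent of $X_T$. Lemma 2(ii) now shows that

$$(X_{T\setminus\{i\}},v_J)\text{ has the same law under }R_0\text{ and }R_1. \tag{15}$$

**The visible blocks.** Put $m=\lceil d^{\alpha/4}\rceil$ and $p=2/\sqrt m$. For large $h$, we have $K\ge d/(3N)\ge m^3$ and $p<1$. By Lemma 3, the visible spins of block $j$ have conditional law $(1-p)\kappa_j+p\kappa_{j,v_j}$, where the law $\kappa_j$ does not depend on $v_j$.

Include each index in a random set $J$ independently with probability $p$. All visible coordinates outside $T$ can be generated from $(J,v_J)$ and fresh randomness, by the same rule under both laws. By (15), the total variation distance is at most

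$$\mathbb P(|J|>q)\le(Np)^{q+1}\le(2d^{-\alpha/16})^{q+1}\le d^{-c}$$

for large $h$. This proves (i).

### C.6 The joint scores differ: parts (ii) and (iii)

On the first row of Table 1, we have $W_0=W_1$ and hence $M_0=M_1$. Given this row, everything except $t_o$ has the same law under $R_b$ and $Q^*$. The row has $R_b$-probability at least $1/6$.

On $[-1/2,1/2]$, the conditional density of $t_o$ equals one under $Q^*$. Under $R_b$ it is at least $\frac12\cdot\frac23e^{-3}$. Therefore $Q^*\le18e^3R_b$. Since $18e^3<362$, (13) and (14) give $Q^*\le400P_{\theta^b}$ for large $h$.

On the support of $Q^*$, every cutoff equals one, and $\chi'(t_o)=\zeta'(t_o)=0$. Thus $\partial_oE_\beta=\lambda F_\beta\,dt_o/dx_o$. There $F_0=0$ and $F_1=\sigma$, so (8) and $\lambda>1$ complete (ii).

The difference $E_1-E_0$ is the sum of a term $\Delta$ on $B$ and a term $\Delta'$ on $B'$. Each is bounded by $\lambda/2\le3$, because $|f_1-f_0|=1/2$. For $0\le s\le1$, let $P^{(s)}\propto P_{\theta^0}e^{s(\Delta+\Delta')}$. Then $P^{(s)}\ge e^{-12}P_{\theta^b}\ge e^{-12}Q^*/400$.

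Under $Q^*$, we have $\Delta+\Delta'=\lambda\sigma t_o$, which has variance $\lambda^2/12\ge1/12$. Hence

$$(\mathbb E_{\theta^1}-\mathbb E_{\theta^0})(\Delta+\Delta')=\int_0^1\operatorname{Var}_{P^{(s)}}(\Delta+\Delta')\,ds\ge\frac{e^{-12}}{4800}.$$

This proves (iii). □

## D THE REDUCTION

We use the following consequence of Valiant & Vazirani (1986) and Ko (1982). Suppose a randomized polynomial-time algorithm distinguishes unsatisfiable formulas from formulas with exactly one satisfying assignment, with success probability at least $2/3$. Then NP = RP.

*Proof of Theorem 2.* Choose $c$ with $n(d)\le d^{c-1}$ for large $d$. Given $\varphi$ of large size $h$, take $N,d,K$ from Proposition 4.

**Finding the hole.** Draw $nd$ masks. Among the polynomially many unions of two overlapping supports, let $T$ be one contained in the fewest masks. By (3) and Markov's inequality, some union has count at most $d/100$ with probability $1-o(1)$. By Chernoff's bound, a union with coverage above $1/(20n)$ has count at most $d/40$ with probability at most $e^{-d/160}$. Thus $nw_T\le1/20$ with probability $1-o(1)$.

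Write $T=B\cup B'$ and choose $o\in B\cap B'$. Replace $B'$ by $(B'\setminus B)\cup\{o\}$, which is still in $\mathcal B$. Now $B\cap B'=\{o\}$.

**The decision rule.** Choose the disjoint blocks uniformly at random in $[d]\setminus T$, and apply Proposition 4. Draw $n$ fresh masks and $n$ independent points from $Q$. Give the masked records to the estimator, along with $\theta^0,\theta^1$ in the two-candidate version. Let $\widehat s$ be its output. Draw $X^*\sim Q^*$ and declare $b=1$ exactly when

$$|\widehat s_o(X^*)-\partial_o\log\mu(X^*)|>1/4.$$

**Correctness with true records.** Suppose first that the records came from $P_{\theta^b}$. With probability at least $3/4$, the loss is at most $10^{-6}$. On that event, Proposition 4(ii) and Markov's inequality give

$$Q^*\{|\widehat s_o-\partial_o\log p_{\theta^b}|\ge0.2\}\le400\cdot10^{-6}/0.04=0.01.$$

An error below $0.2$ puts the statistic below $0.2$ when $b=0$ and above $0.29$ when $b=1$. The decision is thus correct with probability at least $0.74$.

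**Replacing the records.** Fix a mask that omits at least $d^\alpha$ coordinates. The number it omits from a given random block is hypergeometric, with mean at least

$$(d^\alpha-|T|)K/d\ge d^{\alpha/2}\ge2d^{\alpha/4}.$$

Chernoff's bound holds for sampling without replacement (Hoeffding, 1963). This number is therefore below $d^{\alpha/4}$ with probability at most $\exp(-d^{\alpha/2}/8)$. By Proposition 4(i), the simulated and true records can be coupled to agree except with probability

$$nw_T+n\,\mathbb P(|A|>d-d^\alpha)+nNe^{-d^{\alpha/2}/8}+2nd^{-c}\le0.05+o(1).$$

The polynomial-time procedure finds $b$ with probability at least $0.69-o(1)>2/3$. Hence NP = RP.

The candidates differ only on $B$ and $B'$. By Proposition 4(iii) and Hoeffding's inequality, the averages of $\Delta$ and $\Delta'$ over the records containing their supports distinguish them from $O(1/w_{\mathcal B})$ records. This test uses the two population means, which an unrestricted procedure can compute. □

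*Proof of Corollary 3.* Designs (a) and (b) have $w_\cup=0$. The probability that $|A|>d-d^\alpha$ is exponentially small in (a) and zero in (b). Thus (3) holds for every polynomial $n$.

For (c), run the same reduction with $B=\{1,2\}$, $B'=\{1,3\}$, and any fixed blocks. For large $d$, every permitted mask omits at least $K-d^{1-\alpha}\ge d^{\alpha/4}$ coordinates of each block. Proposition 4(i) therefore applies to whichever mask the estimator requests. Coupling the records one at a time costs at most $2nd^{-c}=o(1)$, and the rest of the argument is unchanged. □
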